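\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal rates for multiple ions tomography\\ at subexponential and nearly full ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state of $k$ ions, of dimension $d=2^k$, is usually estimated by sharing $N$ copies equally among the $3^k$ Pauli settings. For mixed states of rank $r$, the known bounds place $N$ times the optimal mean square error between about $r2^k$ and $\min\{rk3^k,5^k\}$. We prove an asymptotic lower bound $\frac3{10}r(5/2)^k$ for every $2\le r\le d$, and two upper bounds. First, spectral thresholding followed by a weighted least squares fit attains $(2r)^{C_\eta}(5/2+\eta)^k$ for every $\eta>0$, once $N$ is large in terms of $k$ and the smallest non-zero eigenvalue. Second, a rank-penalised estimator satisfies an oracle inequality for all states, with rate $r(d/r)^{1/11}(5/2)^k$. Neither estimator needs to know the rank. Hence the asymptotic risk for mixed states with non-zero eigenvalues bounded away from zero is $r(5/2)^{k+o(k)}/N$ whenever $r$ or $d/r$ is $2^{o(k)}$. In the second case no restriction on the eigenvalues is needed.
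\end{abstract}

\section{Introduction}

State tomography is a standard way of checking what an ion trap has prepared \cite{Haffner}. Its cost grows exponentially with the number of ions, so one would like to know how much can be saved when the state has small rank. In multiple ions tomography (MIT), one of $\sigma_x,\sigma_y,\sigma_z$ is measured on each of $k$ ions. Each of the $3^k$ settings is repeated $n$ times, which uses $N=n3^k$ copies of the unknown $d\times d$ state $\rho$, where $d=2^k$. We judge an estimator by its mean square error (MSE) $\E\|\widehat\rho-\rho\|_2^2$.

Butucea, Gu\c{t}\u{a} and Kypraios \cite{BGK} proposed to threshold the spectrum of the least squares estimator (LSE). Their main theorem is an oracle inequality of the form
\begin{equation}\label{eq:old}
\|\widehat\rho-\rho\|_2^2\le C\min_\kappa\Big\{\sum_{j>\kappa}\lambda_j^2(\rho)+\kappa\nu^2\Big\},
\end{equation}
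where $\nu$ bounds the operator norm error of the LSE. They also give the asymptotic lower bound $2r(d-r)/N$ for states of rank $r$.

The value $\nu^2\asymp d\log d/N$ stated in the April 2015 version of \cite{BGK} is too small. In the variance bound behind its Proposition 1, the Pauli words with $\ell$ identity factors are counted as $\binom k\ell$ instead of $\binom k\ell3^{k-\ell}$. A valid choice is $\nu^2\asymp k3^k/N$, by the work of Gu\c{t}\u{a}, Kahn, Kueng and Tropp \cite{GKKT}. The LSE itself has MSE at most $5^k/N$ \cite{Yu,ADLY1}. This leaves an exponential gap between $r2^k/N$ and $\min\{rk3^k,5^k\}/N$.

We close this gap, up to subexponential factors, at both ends of the range of ranks. Let $R$ denote $N$ times the minimax MSE for large $n$, over states of rank $r\ge2$ whose non-zero eigenvalues exceed a small fixed number. We show that for every $\eta>0$
\begin{equation}\label{eq:summary}
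\frac3{10}\,r\Big(\frac52\Big)^k\ \le\ R\ \le\
\min\Big\{(2r)^{C_\eta}\Big(\frac52+\eta\Big)^k,\ \ C\,r\Big(\frac dr\Big)^{1/11}\Big(\frac52\Big)^k\Big\}.
\end{equation}
The first upper bound (Theorem \ref{thm:low}) is our main result. It is polynomial in the rank, so it identifies the exponent for all $r=2^{o(k)}$. This covers, for example, states supported on the symmetric subspace and states with $o(k)$ excitations.

The second upper bound (Theorem \ref{thm:high}) needs no condition on the eigenvalues, and comes with an oracle inequality improving \eqref{eq:old}. It is at most $C\min\{r\,2.67^k,5^k\}$ at every rank, and it identifies the exponent when $d/r=2^{o(k)}$. The lower bound (Theorem \ref{thm:lower}) shows in particular that no estimator has MSE $O(rd\log d/N)$ at any rank $r\ge2$.

The main difficulty is to bound the inverse Fisher information on the tangent space of the rank-$r$ states, for an arbitrary support. We do this by removing one ion at a time. A subspace of dimension $r$ holds at most $\log r$ nats of information, so when $\log r\ll k$ some ion is correlated with it in an almost classical way. Removing that ion changes a suitable Schatten norm of the error by a factor close to the trace of the inverse of a $2\times2$ matrix. This trace is at most $1+3/2$.

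Some related results concern the two extreme ranks. For unrestricted states, about $10^k/\epsilon^2$ copies are necessary and sufficient for trace norm error $\epsilon$ \cite{Yu,ADLY1,ADLY2}. For pure states, Grewal et al.\ \cite{Grewal} reach the rate $d/N$ up to logarithms, with a different allocation of copies to settings. Weighted least squares and state-dependent reconstruction operators are established tools \cite{DP,Zhu,AKG}; our contribution is to bound their error uniformly over states. The decoupling argument in Lemma \ref{lem:dec} is adapted from Brand\~ao, Piani and Horodecki \cite{BPH}. The tensorisation step in Proposition \ref{prop:schatten} is King's \cite{King}, and the treatment of the rank penalty follows \cite{BSW,BGK}.

Section \ref{sec:model} sets up the model. Section \ref{sec:linear} introduces the linear estimators and states the two variance bounds, from which Section \ref{sec:est} derives the upper bounds. The lower bound is in Section \ref{sec:lower}. The variance bounds are proved in the Appendix.

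\section{Multiple ions tomography and its Fisher information}\label{sec:model}

We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. Eigenvalues $\lambda_j(\rho)$ are in decreasing order, and logarithms are natural. A state is \emph{faithful} if it is invertible.

Let $\mathcal E$ be the set of the six unit eigenvectors of $\sigma_x,\sigma_y,\sigma_z$, and let $\pi_e=|e\rangle\langle e|$, so that $\sum_{e}\pi_e=3\cdot\one$. A setting together with an outcome is described by a product vector $\be\in\mathcal E^k$. For a matrix $X$ put
$$X[\be]:=\langle\be|X|\be\rangle .$$
Given its setting, the outcome $\be$ has probability $\rho[\be]$. All $N$ observations are independent.

For a state $\tau$ with all $\tau[\be]>0$, the Fisher information per copy is the quadratic form
\begin{equation}
I_\tau(X):=3^{-k}\sum_{\be\in\mathcal E^k}\frac{|X[\be]|^2}{\tau[\be]},
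\end{equation}
which we consider on all complex matrices.

Let $\tau$ be faithful and single out one ion, whose tensor factor we write first. Let $t$ be its reduced state. For $e\in\mathcal E$ let $X_e:=(\langle e|\otimes\one)X(|e\rangle\otimes\one)$. Then $\tau^e:=\tau_e/t[e]$ is a faithful state of the other ions, and
\begin{equation}\label{eq:chain}
I_\tau(X)=\sum_{e\in\mathcal E}\frac{I_{\tau^e}(X_e)}{3\,t[e]} .
\end{equation}

\begin{lem}\label{lem:min}
For every faithful state $\tau$ and every matrix $X$ we have $\|X\|_2^2\le d\,I_\tau(X)$.
\end{lem}
\emph{Proof.} See Appendix \ref{app:lemmas}.

\medskip
For a projection $P$, with $P^\perp=\one-P$, define the real vector space
$$T_P:=\{X=X^*:\ P^\perp XP^\perp=0\}.$$
Its traceless elements form the tangent space of the manifold of states of rank $\rank P$, at any state with support $P$. Let $(\Delta_i)$ be a basis of $T_P$ which is orthonormal for $I_\tau$, and set
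\begin{equation}
S(\tau,P):=\sum_i\Delta_i^2 .
\end{equation}
This matrix does not depend on the basis. Its trace is the trace of the inverse Fisher information on $T_P$, with respect to the Frobenius inner product.

\section{The linear estimators}\label{sec:linear}

We take $n$ even and split the repetitions of each setting in half. This gives two independent samples of size $M=N/2$.

\subsection{The pilot estimator}

The LSE from the first sample is the average of the matrices $\bigotimes_j(3\pi_{e_j}-\one)$ over the observed $\be$. It is unbiased, and each of these matrices has Frobenius norm $5^{k/2}$. So its mean Frobenius error is at most $\sqrt{5^k/M}$. By the bounded differences inequality, the error exceeds $\sqrt{5^k/M}\,(1+\sqrt{2\log N})$ with probability at most $1/N$.

Let $\bar\rho$ be the state closest to this LSE in Frobenius norm. Projecting onto the convex set of states does not increase the distance to $\rho$. Therefore the event
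\begin{equation}\label{eq:event}
\mathcal A:=\{\|\bar\rho-\rho\|_2\le\theta\},\qquad \theta^2:=\frac{12\cdot5^k\log N}{N},
\end{equation}
has probability at least $1-1/N$. The estimators below use the faithful state
$$\tau:=\tfrac12(\bar\rho+\one/d).$$
If $\theta\le1/d$, then $\rho\le2\tau$ on $\mathcal A$.

\subsection{Weighted least squares on a tangent space}

Let $f(\be)$ be the frequency of $\be$ within its setting in the second sample. For a projection $P$ define
\begin{equation}\label{eq:wls}
\widehat X_P:=\underset{X\in T_P}{\arg\min}\ \sum_\be\frac{(f(\be)-X[\be])^2}{\tau[\be]} .
\end{equation}
Its variance is governed by $\Tr S(\tau,P)$. The following bound is the central step of the paper.

\begin{prop}\label{prop:tangent}
For every $\eta>0$ there is a constant $C_\eta$ such that, for all $k$ and $r\ge1$, all faithful states $\tau$ of $k$ ions and all projections $P$ of rank at most $r$,
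$$\Tr S(\tau,P)\le(2r)^{C_\eta}\Big(\frac52+\eta\Big)^k .$$
\end{prop}
\emph{Proof.} See Appendix \ref{app:tangent}.

\subsection{An unbiased estimator of the whole matrix}

Let $t=\frac12(\one+x\cdot\sigma)$ be a state of one ion. If $e$ is the eigenvector of $\sigma_a$ with eigenvalue $o=\pm1$, put
$$\Lambda_t(e):=t+\tfrac32(o-x_a)\sigma_a .$$
For a faithful state $\tau$ of $k$ ions, with first marginal $t$, define recursively
$$\Lambda_\tau(e_1,\dots,e_k):=\Lambda_t(e_1)\otimes\Lambda_{\tau^{e_1}}(e_2,\dots,e_k).$$
Let $\check\rho$ be the average of $\Lambda_\tau(\be)$ over the second sample. For $\tau=\one/d$ this is the LSE.

\begin{prop}\label{prop:schatten}
There is an absolute constant $C_0$ with the following property. If $\tau$ is a fixed faithful state, $\rho\le2\tau$ and $M\ge5^k$, then $\check\rho$ is unbiased and
$$\big(\E\|\check\rho-\rho\|_{22}^{22}\big)^{1/11}\le\zeta^2:=C_0\,\frac{d^{1/11}(5/2)^k}{N}.$$
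\end{prop}
\emph{Proof.} See Appendix \ref{app:schatten}.

\section{Refitted and rank-penalised estimators}\label{sec:est}

\subsection{The refitted threshold estimator}

Here thresholding serves only to locate the support. Let $\widehat P$ be the spectral projection of $\bar\rho$ for the eigenvalues larger than $\theta$. The estimator $\widehat\rho^{(ref)}$ is the state closest to $\widehat X_{\widehat P}$ in Frobenius norm. It depends only on the data.

\begin{theorem}\label{thm:low}
For every $\eta>0$ there is a constant $C_\eta$ such that the following holds for all $k\ge1$ and $1\le r\le d$. Let $\rho$ have rank $r$, and suppose that
\begin{equation}\label{eq:cond}
N\ge5000\cdot40^k\,\lambda_r(\rho)^{-2}\log^2N .
\end{equation}
Then $\rank\widehat P=r$ with probability at least $1-1/N$, and
$$\E\|\widehat\rho^{(ref)}-\rho\|_2^2\le\frac{(2r)^{C_\eta}\,(5/2+\eta)^k}{N}.$$
\end{theorem}

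\begin{proof}
Write $\lambda=\lambda_r(\rho)$ and $P=\widehat P$. Condition \eqref{eq:cond} gives $\theta\le\lambda/(20d)$. Fix a first sample in $\mathcal A$. Then $\rho\le2\tau$, and $\rank P=r$ by Weyl's inequality.

We first bound the variance. In an $I_\tau$-orthonormal basis of $T_P$ we have $\widehat X_P=\sum_i\widehat a_i\Delta_i$, where $\widehat a_i$ is the average of $\Delta_i[\be]/\tau[\be]$ over the second sample. For a real vector $c$ and $X=\sum_ic_i\Delta_i$, independence gives
$$\operatorname{Var}\Big(\sum_ic_i\widehat a_i\Big)\le\frac{3^{-k}}M\sum_\be\rho[\be]\frac{X[\be]^2}{\tau[\be]^2}\le\frac2MI_\tau(X)=\frac4N|c|^2 .$$
So the covariance matrix of $\widehat a$ is at most $(4/N)\one$. Hence $\E\|\widehat X_P-\E\widehat X_P\|_2^2\le4\Tr S(\tau,P)/N$.

Next we bound the bias. The mean of $\widehat X_P$ is $\Pi\rho$, where $\Pi$ is the $I_\tau$-orthogonal projection onto $T_P$. Put $B=P^\perp\rho P^\perp$. Since $\rho-B\in T_P$, we have $\Pi\rho-\rho=\Pi B-B$. By Lemma \ref{lem:min} and $\tau[\be]\ge1/(2d)$,
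$$\|\Pi\rho-\rho\|_2^2\le d\,I_\tau(\Pi B-B)\le d\,I_\tau(B)\le2d^2\|B\|_2^2 .$$
As $P\bar\rho$ is a best rank-$r$ approximation of $\bar\rho$, we have $\|P^\perp\bar\rho\|_2\le\theta$, and so $\|P^\perp\rho\|_2\le2\theta$. From $\rho\le\rho^2/\lambda$ we get $\|B\|_2\le\Tr B\le4\theta^2/\lambda$. The squared bias is therefore at most $32d^2\theta^4/\lambda^2$, which is at most $(5/2)^k/N$ by \eqref{eq:cond}.

The final projection does not increase the error, and outside $\mathcal A$ the loss is at most $2$. Thus $N$ times the MSE is at most $4\sup\Tr S(\tau,P)+(5/2)^k+2$, the supremum being over faithful $\tau$ and $P$ of rank $r$. Apply Proposition \ref{prop:tangent} and enlarge $C_\eta$.
\end{proof}

\subsection{Rank-penalised and physical estimators}

Proposition \ref{prop:schatten} controls a finite Schatten norm, and this allows a penalty which is concave in the rank. For $\varepsilon\in(0,1)$ let $z=\varepsilon^{-1/11}\zeta^2$, and define
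$$\widehat\rho^{(pen)}:=\underset{X=X^*}{\arg\min}\ \big\{\|X-\check\rho\|_2^2+4z\,(\rank X)^{10/11}\big\}.$$
This is a spectral truncation of $\check\rho$. Let $\widehat\rho^{(phys)}$ be the state closest to $\check\rho$ in Frobenius norm.

\begin{theorem}\label{thm:high}
Let $\rho$ be any state and let $N\ge12\cdot20^k\log N$. With probability at least $1-\varepsilon-1/N$,
\begin{equation}\label{eq:oracle}
\|\widehat\rho^{(pen)}-\rho\|_2^2\le\min_{1\le\kappa\le d}\Big\{3\sum_{j>\kappa}\lambda_j^2(\rho)+16\,C_0\Big(\frac d{\kappa\varepsilon}\Big)^{1/11}\frac{\kappa\,(5/2)^k}N\Big\}.
\end{equation}
If $\rho$ has rank at most $r$, then for an absolute constant $C$,
\begin{equation}\label{eq:phys}
\E\|\widehat\rho^{(phys)}-\rho\|_2^2\le C\Big(\frac dr\Big)^{1/11}\frac{r\,(5/2)^k}N .
\end{equation}
\end{theorem}

\begin{proof}
The assumption gives $\theta\le1/d$ and $M\ge5^k$. So Proposition \ref{prop:schatten} applies conditionally on any first sample in $\mathcal A$. Let $Z=\check\rho-\rho$. By Markov's inequality, $\|Z\|_{22}^2\le z$ with probability at least $1-\varepsilon-1/N$.

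Assume this event. Let $\rho_\kappa$ be the truncation of $\rho$ to its $\kappa$ largest eigenvalues, let $\widehat\kappa=\rank\widehat\rho^{(pen)}$, and put $D=\widehat\rho^{(pen)}-\rho_\kappa$. By minimality,
$$\|\widehat\rho^{(pen)}-\rho\|_2^2\le\|\rho_\kappa-\rho\|_2^2+2\Tr(ZD)+4z(\kappa^{10/11}-\widehat\kappa^{10/11}).$$
Since $\rank D\le\kappa+\widehat\kappa$, H\"older's inequality gives
$$2\Tr(ZD)\le2\sqrt z\,(\kappa+\widehat\kappa)^{5/11}\|D\|_2\le4z(\kappa^{10/11}+\widehat\kappa^{10/11})+\tfrac14\|D\|_2^2 .$$
Inserting $\|D\|_2^2\le2\|\widehat\rho^{(pen)}-\rho\|_2^2+2\|\rho_\kappa-\rho\|_2^2$ and rearranging proves \eqref{eq:oracle}.

Now let $D=\widehat\rho^{(phys)}-\rho$. This matrix is traceless and has at most $r$ negative eigenvalues, so $\|D\|_1\le2\sqrt r\|D\|_2$. The defining property of a projection onto a convex set gives
$$\|D\|_2^2\le\Tr(ZD)\le\|Z\|_{22}\|D\|_1^{10/11}\|D\|_2^{1/11}\le(4r)^{5/11}\|Z\|_{22}\|D\|_2 .$$
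Hence $\E\|D\|_2^2\le(4r)^{10/11}\zeta^2+2/N$, which proves \eqref{eq:phys}.
\end{proof}

\section{A lower bound for every rank $r\geq 2$}\label{sec:lower}

Let $\mathcal S_{d,r}(\lambda)$ be the set of states of rank $r$ with $\lambda_r(\rho)\ge\lambda$, and put
$$R_n(r,k,\lambda):=N\inf_{\widehat\rho}\ \sup_{\rho\in\mathcal S_{d,r}(\lambda)}\E\|\widehat\rho-\rho\|_2^2 .$$
For $\lambda=0$ this is the rescaled minimax risk of \cite{BGK}.

\begin{theorem}\label{thm:lower}
For $2\le r\le d$ and $0\le\lambda\le1/(2r)$,
$$\liminf_{n\to\infty}R_n(r,k,\lambda)\ge\frac3{10}\,r\Big(\frac52\Big)^k .$$
\end{theorem}

\begin{proof}
Choose $m$ with $2^m<r\le2^{m+1}$, so that $0\le m<k$. Let $|y\rangle$, $y\in\{0,1\}^{k-m}$, be the $\sigma_z$ basis of the last $k-m$ ions, and let $P_0=\one_{2^m}\otimes|0\rangle\langle0|$. As $r>2^m$, there is a projection $P\ge P_0$ of rank $r$ whose range contains a vector orthogonal to no $\be\in\mathcal E^k$. The state $\rho_0=P/r$ then has all $\rho_0[\be]>0$.

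For $b\in\{I,x,y,z\}^m$, a string $y\ne0$ and $\phi\in\{1,i\}$, let
$$A_{b,y,\phi}:=2^{-(m+1)/2}\,\sigma_b\otimes\big(\phi|0\rangle\langle y|+\bar\phi|y\rangle\langle0|\big).$$
These matrices, denoted $A_j$ for short, are traceless, Frobenius orthonormal, and lie in $T_P$. So there is a smooth family of rank-$r$ states $\rho_\vartheta$ through $\rho_0$ whose partial derivatives at $\vartheta=0$ are the $A_j$. By the inverse function theorem we may take $\vartheta_j=\Tr A_j(\rho_\vartheta-\rho_0)$. For small $\vartheta$ these states belong to $\mathcal S_{d,r}(\lambda)$ and have positive outcome probabilities.

Given $\widehat\rho$, set $\widehat\vartheta_j=\Tr A_j(\widehat\rho-\rho_0)$. Then $\|\widehat\rho-\rho_\vartheta\|_2^2\ge\sum_j(\widehat\vartheta_j-\vartheta_j)^2$. Put on $\vartheta$ a smooth product prior supported in a small cube around $0$, whose factors have finite Fisher information $J$. The van Trees inequality \cite{GL} bounds the Bayes risk of $\widehat\vartheta_j$ below by $1/(N\bar I_j+J)$, where $\bar I_j$ is the prior mean of $I_{\rho_\vartheta}(\partial_j\rho_\vartheta)$. Letting $n\to\infty$ and then shrinking the cube gives
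\begin{equation}\label{eq:vt}
\liminf_{n\to\infty}R_n(r,k,\lambda)\ge\sum_j\frac1{I_{\rho_0}(A_j)} .
\end{equation}

Split $\be=(\be',\be'')$ according to the two groups of ions. Then $\rho_0[\be]\ge|\langle\be''|0\rangle|^2/r$, and
$$\sum_\phi A_{b,y,\phi}[\be]^2=2^{1-m}\sigma_b[\be']^2\,|\langle\be''|0\rangle|^2|\langle\be''|y\rangle|^2 .$$
Only those $\be''$ with no factor $|1\rangle$ contribute. Let $|b|$ be the number of letters of $b$ other than $I$, and $|y|$ the number of ones in $y$. Summing ion by ion,
$$\sum_\phi I_{\rho_0}(A_{b,y,\phi})\le2r\,3^{-|b|}(2/3)^{|y|}.$$
Since $1/\alpha+1/\beta\ge4/(\alpha+\beta)$, the right side of \eqref{eq:vt} is at least
$$\frac2r\sum_{b,\ y\neq0}3^{|b|}\Big(\frac32\Big)^{|y|}=\frac2r\,10^m\Big(\Big(\frac52\Big)^{k-m}-1\Big)\ge\frac{6\cdot4^m}{5r}\Big(\frac52\Big)^k .$$
Finally, $4^m\ge r^2/4$.
\end{proof}

\begin{corollary}
Let $2\le r\le d$ and $0<\lambda\le1/(2r)$. Every limit point $R$ of $R_n(r,k,\lambda)$ as $n\to\infty$ satisfies \eqref{eq:summary}. In particular, as $k\to\infty$,
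$$R=r\,(5/2)^{k+o(k)}\qquad\text{if }\ \log r=o(k)\ \text{ or }\ \log(d/r)=o(k).$$
In the second case this also holds for $\lambda=0$, and $R\asymp r(5/2)^k$ if $d/r$ is bounded.
\end{corollary}

\begin{proof}
Combine the three theorems, discarding one repetition when $n$ is odd. If $\log r=o(k)$, then $(2r)^{C_\eta}=e^{o(k)}$ for each fixed $\eta$, and $\eta$ is arbitrary.
\end{proof}

\section{Conclusions and outlook}

For mixed states of subexponential or nearly full rank, the asymptotic error of MIT is $r(5/2)^{k+o(k)}/N$. This is exponentially larger than the parameter count $rd/N$, and exponentially smaller than the guarantee $rk3^k/N$ for the thresholded LSE.

Some questions remain open. For $r=d^\alpha$ with fixed $0<\alpha<1$, our bounds differ by a factor of at most $C(d/r)^{1/11}$; we conjecture that the lower bound has the right exponent. We have not removed the dependence on $\lambda_r(\rho)$ from Theorem \ref{thm:low}. Both upper bounds need exponentially many repetitions, and we have optimised neither these requirements nor $C_\eta$, which grows quickly as $\eta\to0$.

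\section{Appendix}

We use the Lieb--Thirring inequality \cite{LT}: for $B\ge0$, any matrix $J$ and real $q\ge1$,
\begin{equation}\label{eq:LT}
\Tr(JBJ^*)^q\le\Tr\big((J^*J)^qB^q\big).
\end{equation}

\subsection{Three lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:min}]
We use induction on $k$, the case $k=0$ being an equality. Let $e_\pm$ be the eigenvectors of $\sigma_a$, and put $Y_0=X_{e_+}+X_{e_-}$ and $Y_a=X_{e_+}-X_{e_-}$. The partial trace $Y_0$ does not depend on $a$, and $\|Y_0\|_2^2+\sum_a\|Y_a\|_2^2=2\|X\|_2^2$. As $t[e_+]+t[e_-]=1$, the Cauchy--Schwarz and triangle inequalities give
$$\sum_\pm\frac{\|X_{e_\pm}\|_2^2}{t[e_\pm]}\ge\big(\|X_{e_+}\|_2+\|X_{e_-}\|_2\big)^2\ge\tfrac14\|Y_0\|_2^2+\tfrac34\|Y_a\|_2^2 .$$
Summing over $a$ yields $\sum_e\|X_e\|_2^2/(3t[e])\ge\frac12\|X\|_2^2$. Now apply \eqref{eq:chain} and the induction hypothesis.
\end{proof}

The next lemma is the source of the constant $5/2$ in Theorem \ref{thm:low}.

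\begin{lem}\label{lem:qubit}
Let $w$ and $u$ be states of one ion, with $u$ faithful, and let $F=\frac13\sum_e\frac{w[e]}{u[e]}\pi_e$. Then $F\ge\frac23\one$ and $\Tr F^{-1}\le\frac52$.
\end{lem}

\begin{proof}
For the first claim we may take $w$ pure, by linearity. Let $\alpha\in\mathbb R^3$ be its Bloch vector, and let $\psi$ be a unit vector with Bloch vector $\beta$. Applying Cauchy--Schwarz to the two outcomes of each axis,
$$3\langle\psi|F|\psi\rangle\ge\sum_a\Big(\sum_\pm\tfrac12\sqrt{(1\pm\alpha_a)(1\pm\beta_a)}\Big)^2=\frac12\Big(3+\alpha\cdot\beta+\sum_a\sqrt{(1-\alpha_a^2)(1-\beta_a^2)}\Big).$$
Let $Q_\alpha,Q_\beta$ be the projections of $\mathbb R^3$ onto the planes orthogonal to $\alpha,\beta$, and let $(n_a)$ be the standard basis. Then $Q_\alpha Q_\beta=\sum_a(Q_\alpha n_a)(Q_\beta n_a)^T$, so the last sum in the display is at least $\|Q_\alpha Q_\beta\|_1$. The two planes share a line, so $Q_\alpha Q_\beta$ has singular values $1,|\alpha\cdot\beta|,0$. Hence $3\langle\psi|F|\psi\rangle\ge2$.

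For any $w$ we have $\Tr(uF)=\frac13\sum_ew[e]=1$, so the larger eigenvalue of $F$ is at least $1$. Therefore $\Tr F^{-1}\le1+\frac32$.
\end{proof}

\begin{lem}\label{lem:dec}
Let $W$ be a state of $k\ge1$ ions of rank at most $r$, and let $\delta=\sqrt{2\log r/k}$. There exist an ion, a finite POVM $(E_c)$ on the other ions, and states $w_c$ of that ion, with the following properties. With $\mu_c=\Tr W(\one\otimes E_c)$, we have $\Tr W(\pi_e\otimes E_c)=\mu_cw_c[e]$ and
$$\sum_{c,e}\big\|W^{1/2}\big((\pi_e-w_c[e]\one)\otimes E_c\big)W^{1/2}\big\|_1\le3\delta .$$
\end{lem}

\begin{proof}
Consider the classical-quantum state with blocks $3^{-k}W^{1/2}|\be\rangle\langle\be|W^{1/2}$, indexed by $\be\in\mathcal E^k$. Call its classical registers $Y_1,\dots,Y_k$ and its quantum register $Q$. The state of $Q$ is $W$, so the mutual information $I(Q:Y_1\dots Y_k)$ is at most $\log r$. By the chain rule, some $j$ satisfies
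$$I(Q:Y_j\,|\,Y_1\dots Y_{j-1})\le\frac{\log r}k .$$
Take ion $j$. For $c=(e_1,\dots,e_{j-1})$ let $E_c=3^{1-j}\pi_{e_1}\otimes\dots\otimes\pi_{e_{j-1}}\otimes\one$, and let $w_c$ be the state of ion $j$ conditional on $c$. If $\mu_c=0$ the corresponding terms vanish and $w_c$ is arbitrary.

Given $c$, the joint state of $Y_j$ and $Q$ has blocks $W^{1/2}(\pi_e\otimes E_c)W^{1/2}/(3\mu_c)$. The product of its marginals has blocks $w_c[e]\,W^{1/2}(\one\otimes E_c)W^{1/2}/(3\mu_c)$. By the quantum Pinsker inequality, the trace norm of their difference is at most $\sqrt{2I(Q:Y_j|c)}$. Average over $c$ and use the concavity of the square root.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tangent}}\label{app:tangent}

Fix $r$ and a real number $p\ge10$, and put $q=p/(p-1)$. Define
$$\Phi_k:=\sup\|S(\tau,P)\|_p,$$
the supremum being over faithful states of $k$ ions and projections of rank at most $r$. We will bound $\Phi_k$ in terms of $\Phi_{k-1}$. Fix $\tau$ and $P\ne0$, let $(\Delta_i)$ be an $I_\tau$-orthonormal basis of $T_P$, and write $S=S(\tau,P)$.

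\medskip\noindent\emph{Step 1: reduction to the support.}
The numbers $\Delta_i[\be]$ are real, so $I_\tau(\sum a_i\Delta_i)=\sum|a_i|^2$ also for complex $a_i$. By Lemma \ref{lem:min}, the map $a\mapsto\sum a_i\Delta_i$ has norm at most $\sqrt d$ from $\ell_2$ to the Frobenius norm. Passing to its adjoint gives $\sum_i|\Tr(A\Delta_i)|^2\le d\|A\|_2^2$ for all $A$. Summing this over matrix entries, we get
\begin{equation}\label{eq:entries}
\sum_i\|B\Delta_iB'\|_2^2\le d\,\|B\|_2^2\|B'\|_2^2\qquad\text{for all matrices }B,B'.
\end{equation}
In particular $\Phi_k\le d^3=8^k$. If $\psi$ is a unit vector in the range of $P^\perp$, then $\Delta_i\psi=P\Delta_i\psi$. So \eqref{eq:entries} also gives $\|P^\perp SP^\perp\|\le rd$.

Put $G=PSP$ and $v=\|G\|_p>0$. The block row $\mathbf\Delta=(\Delta_1,\Delta_2,\dots)$ satisfies $\mathbf\Delta\mathbf\Delta^*=S$. The triangle inequality for $\mathbf\Delta=P\mathbf\Delta+P^\perp\mathbf\Delta$ in the norm $\|\cdot\|_{2p}$ gives
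\begin{equation}\label{eq:split}
\|S\|_p^{1/2}\le\sqrt v+\sqrt{r\,d^{1+1/p}} .
\end{equation}
Moreover $\|\Delta_i\|_2^2\le2\|P\Delta_i\|_2^2$, so
\begin{equation}\label{eq:trace}
\Tr S\le2\Tr G\le2r\,\Phi_k .
\end{equation}
Define the state $W=(G/v)^p$, of rank at most $r$, and the weight $\omega=W^{1/q}$. Then
$$\omega=P\omega P,\qquad\|\omega\|_2\le\|\omega\|_q=1,\qquad\sum_i\Tr(\Delta_i\omega\Delta_i)=\Tr(\omega G)=v .$$

\medskip\noindent\emph{Step 2: an approximate reconstruction.}
Let $k\ge1$ and apply Lemma \ref{lem:dec} to $W$. Let $t$ be the marginal of $\tau$ on the chosen ion, and put $u=t/q+\one/(2p)$. This is a state with $u[e]\ge1/(2p)$ and $t[e]\le q\,u[e]$.

Let $F_c$ be the matrix of Lemma \ref{lem:qubit} for the pair $(w_c,u)$, and define vectors $g_{c,e}=F_c^{-1}e/u[e]\in\mathbb C^2$. By that lemma,
\begin{equation}\label{eq:g}
\|g_{c,e}\|\le3p,\qquad\frac13\sum_ew_c[e]\,|e\rangle\langle g_{c,e}|=\one,\qquad\frac13\sum_eu[e]\,w_c[e]\,\|g_{c,e}\|^2=\Tr F_c^{-1}\le\frac52 .
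\end{equation}
Set $K_e=\sum_c|e\rangle\langle g_{c,e}|\otimes E_c$ and
$$\mathcal L(X):=\frac13\sum_eK_e(\one\otimes X_e)=\frac13\sum_{c,e}(\pi_e\otimes E_c)\,X\,\big(|e\rangle\langle g_{c,e}|\otimes\one\big).$$
Thus $\mathcal L(X)$ is built from the six smaller matrices $X_e$. We bound its size in Step 3 and compare it with $X$ in Step 4.

\medskip\noindent\emph{Step 3: the size of $\mathcal L$.}
We claim that
\begin{equation}\label{eq:size}
\sum_i\|\omega^{1/2}\mathcal L(\Delta_i)\|_2^2\le\gamma_p\,\Phi_{k-1},\qquad\gamma_p:=\frac52\,q\,(18p^2)^{1/p}.
\end{equation}
Let $P^e$ project onto the range of $(\langle e|\otimes\one)P$. It has rank at most $r$. Every $X\in T_P$ has the form $PY+Y^*P$, so $X_e\in T_{P^e}$. By \eqref{eq:chain}, the map $X\mapsto(X_e/\sqrt{3t[e]})_e$ is an isometry from $(T_P,I_\tau)$ into $\bigoplus_e(T_{P^e},I_{\tau^e})$.

The map $X\mapsto\omega^{1/2}\mathcal L(X)$ is this isometry followed by
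$$(Y_e)_e\mapsto\sum_e\sqrt{t[e]/3}\;\omega^{1/2}K_e(\one\otimes Y_e).$$
Composing with an isometry does not increase the Hilbert--Schmidt norm of a linear map. With $S_e=S(\tau^e,P^e)$, H\"older's inequality therefore gives
\begin{align}
\sum_i\|\omega^{1/2}\mathcal L(\Delta_i)\|_2^2&\le\sum_e\frac{t[e]}3\Tr\big(K_e^*\omega K_e(\one\otimes S_e)\big)\nonumber\\
&\le2^{1/p}\,q\,\Phi_{k-1}\sum_e\frac{u[e]}3\,\|\omega^{1/2}K_eK_e^*\omega^{1/2}\|_q .\label{eq:size2}
\end{align}

The matrix $K_e$ is the product of the block row $(|e\rangle\langle g_{c,e}|\otimes E_c^{1/2})_c$ and the block column $(\one\otimes E_c^{1/2})_c$. The column is an isometry. Hence
$$K_eK_e^*\le H_e:=\sum_c\|g_{c,e}\|^2\,\pi_e\otimes E_c\le9p^2\,\one .$$
By \eqref{eq:LT} and $\omega^q=W$,
$$\|\omega^{1/2}H_e\omega^{1/2}\|_q\le(\Tr WH_e^q)^{1/q}\le(9p^2)^{1/p}(\Tr WH_e)^{1/q}.$$
The numbers $u[e]/3$ sum to one. By Lemma \ref{lem:dec} and \eqref{eq:g},
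$$\sum_e\frac{u[e]}3\Tr WH_e=\sum_c\mu_c\Tr F_c^{-1}\le\frac52 .$$
So Jensen's inequality bounds the last sum in \eqref{eq:size2} by $\frac52(9p^2)^{1/p}$. This proves \eqref{eq:size}.

\medskip\noindent\emph{Step 4: the error of $\mathcal L$.}
We claim that
\begin{equation}\label{eq:error}
\Big|\sum_i\Tr\big(\Delta_i\,\omega\,(\mathcal L(\Delta_i)-\Delta_i)\big)\Big|\le12p\,(3\delta)^{1/p}\,v+12p\,r^{3/2}d .
\end{equation}
By the middle identity of \eqref{eq:g} and $\sum_cE_c=\one$,
$$\mathcal L(X)-X=\frac13\sum_{e\in\mathcal E}\sum_{b\in\{0,1\}}D_{e,b}\,X\,U_{e,b},$$
where
$$D_{e,b}=\sum_c\langle g_{c,e}|b\rangle\,(\pi_e-w_c[e]\one)\otimes E_c,\qquad U_{e,b}=|e\rangle\langle b|\otimes\one .$$
Fix one of the twelve pairs $(D,U)$. We have $\|U\|\le1$. We also have $\|D\|\le3p$, since $\|\sum_cA_c\otimes E_c\|\le\max_c\|A_c\|$ for any POVM. Lemma \ref{lem:dec} gives $\|W^{1/2}DW^{1/2}\|_1\le9p\delta$.

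Apply the three lines theorem to $s\mapsto W^{1-s}DW^s$ on $0\le\operatorname{Re}s\le\frac12$, with powers taken on the support of $W$. Its trace norm is at most $3p$ on the left edge and at most $9p\delta$ on the right edge. At $s=1/(2p)$ we obtain
\begin{equation}\label{eq:3lines}
\|W^{1-1/(2p)}DW^{1/(2p)}\|_1\le3p\,(3\delta)^{1/p}.
\end{equation}

In $\sum_i\Tr(\Delta_i\omega D\Delta_iU)$, write the second $\Delta_i$ as $P\Delta_i+P^\perp\Delta_iP$. The first part contributes $\Tr(\omega D\sum_iP\Delta_iU\Delta_iP)$. The polar decomposition of $P\mathbf\Delta$ shows that $\sum_iP\Delta_iU\Delta_iP=G^{1/2}VG^{1/2}$ with $\|V\|\le1$. By \eqref{eq:3lines}, this part has modulus at most
$$\|G^{1/2}\omega DG^{1/2}\|_1=v\,\|W^{1-1/(2p)}DW^{1/(2p)}\|_1\le3p\,(3\delta)^{1/p}\,v .$$
The second part contributes $\sum_i\Tr\big((\omega DP^\perp\Delta_iP)(PU\Delta_iP)\big)$. By Cauchy--Schwarz and \eqref{eq:entries}, its modulus is at most
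$$d\,\|\omega DP^\perp\|_2\,\|PU\|_2\,\|P\|_2^2\le3p\,r^{3/2}d .$$
Adding the twelve terms, each with weight $\frac13$, proves \eqref{eq:error}.

\medskip\noindent\emph{Step 5: the recursion.}
Recall that $v=\sum_i\Tr(\Delta_i\omega\Delta_i)$. By Cauchy--Schwarz, \eqref{eq:size} and \eqref{eq:error},
\begin{equation}\label{eq:rec}
v\le\sqrt{v\,\gamma_p\Phi_{k-1}}+12p\,(3\delta)^{1/p}v+12p\,r^{3/2}d .
\end{equation}
Since $\gamma_p\to5/2$ as $p\to\infty$, we can fix $p\ge10$ with $\gamma_p<\gamma:=5/2+\eta$. Then fix $L$ so large that $\beta:=12p\,(3\sqrt{2/L})^{1/p}$ satisfies $\beta\le\frac12$ and $\gamma_p\le(1-\beta)^2\gamma$. Both $p$ and $L$ depend only on $\eta$.

If $k>L\log r$, then $\delta\le\sqrt{2/L}$, and \eqref{eq:rec} gives
$$\sqrt v\le\sqrt{\gamma\,\Phi_{k-1}}+\sqrt{24p\,r^{3/2}d}.$$
Insert this in \eqref{eq:split} and take the supremum over $\tau$ and $P$. As $d^{0.55}\le(3/2)^k$, we find
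$$\sqrt{\Phi_k}\le\sqrt{\gamma\,\Phi_{k-1}}+6\sqrt p\;r\,(3/2)^k\qquad(k>L\log r).$$
For $0\le k\le L\log r$ we have $\Phi_k\le8^k\le r^{3L}$. Divide the recursion by $\gamma^{k/2}$ and sum it, using $(3/2)^2/\gamma\le9/10$. For all $k$ this gives
$$\sqrt{\Phi_k/\gamma^k}\le r^{3L/2}+6\sqrt p\;r\sum_{j\ge1}(9/10)^{j/2}\le r^{3L/2}+120\sqrt p\;r .$$
Together with \eqref{eq:trace}, this proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:schatten}}\label{app:schatten}

\noindent\emph{Step 1: one ion.}
Expanding $X$ in Pauli matrices shows that $\frac13\sum_eX[e]\Lambda_t(e)=X$ for every $2\times2$ matrix $X$. By induction, $3^{-k}\sum_\be X[\be]\Lambda_\tau(\be)=X$ for $k$ ions. So $\check\rho$ is unbiased.

Write $\Lambda_t(e)=\frac12(\one+\widehat x\cdot\sigma)$. Then $|\widehat x|^2\le(3+2|x_a|)^2+1-x_a^2\le25$, so $\|\Lambda_t(e)\|\le3$. If $e$ has distribution $t[e]/3$, then $\E\widehat x=x$ and $\E|\widehat x|^2=9-2|x|^2$. Hence
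$$V_t:=\sum_e\frac{t[e]}3\Lambda_t(e)^2=\frac{5-|x|^2}2\,\one+\frac12\,x\cdot\sigma .$$
Its eigenvalues are $\frac52(\alpha\pm\beta)$, where $\beta=|x|/5$ and $\alpha=1-5\beta^2\ge4/5$. We claim that
$$\frac{(\alpha+\beta)^{11}+(\alpha-\beta)^{11}}2=\sum_{j=0}^5\binom{11}{2j}\alpha^{11-2j}\beta^{2j}\le\sum_{j=0}^{11}\binom{11}j\alpha^{11-j}(5\beta^2)^j=1 .$$
The terms with $j=0$ agree. For $j=3,4,5$ the comparison holds term by term, because $\binom{11}{2j}\le\binom{11}j4^j$ and $5\alpha\ge4$. For $j=1,2$ together, the relations $\alpha+5\beta^2=1$ and $\alpha\ge4/5$ give
$$55\alpha^9\beta^2+330\alpha^7\beta^4\le55\alpha^{10}\beta^2+(275+516)\alpha^9\beta^4\le55\alpha^{10}\beta^2+1375\alpha^9\beta^4 .$$
This proves the claim, so $\|V_t\|_{11}\le2^{1/11}\cdot\frac52$.

\medskip\noindent\emph{Step 2: tensorisation.}
For positive matrices $A_e,B_e$ we have, as in \cite{King},
\begin{equation}\label{eq:king}
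\Big\|\sum_eA_e\otimes B_e\Big\|_{11}\le\Big\|\sum_eA_e\Big\|_{11}\max_e\|B_e\|_{11}.
\end{equation}
To see this, let $J$ be the block row $(A_e^{1/2})_e$, and apply \eqref{eq:LT} to $J\otimes\one$ and $\bigoplus_e\one\otimes B_e$. The eleventh power of the left side is at most $\sum_e\Tr[(J^*J)^{11}]_{ee}\,\Tr B_e^{11}$. The coefficients $\Tr[(J^*J)^{11}]_{ee}$ are non-negative and sum to $\Tr(\sum_eA_e)^{11}$, which proves \eqref{eq:king}.

The second moment $V_\tau:=3^{-k}\sum_\be\tau[\be]\Lambda_\tau(\be)^2$ satisfies
$$V_\tau=\sum_e\frac{t[e]}3\Lambda_t(e)^2\otimes V_{\tau^e}.$$
By Step 1, \eqref{eq:king} and induction, $\|V_\tau\|_{11}\le d^{1/11}(5/2)^k$.

\medskip\noindent\emph{Step 3: moments.}
The noncommutative Rosenthal inequality \cite{JX} states that independent, centred, selfadjoint random matrices $Z_i$ satisfy
$$\Big(\E\Big\|\sum_iZ_i\Big\|_{22}^{22}\Big)^{1/22}\le C\Big\|\sum_i\E Z_i^2\Big\|_{11}^{1/2}+C\Big(\sum_i\E\|Z_i\|_{22}^{22}\Big)^{1/22}$$
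with an absolute constant $C$. Take $Z_i=(\Lambda_\tau(\be_i)-\E\Lambda_\tau(\be_i))/M$, where $\be_1,\dots,\be_M$ is the second sample. Then $\sum_iZ_i=\check\rho-\rho$.

Since $\rho\le2\tau$, we have $\sum_i\E Z_i^2\le2V_\tau/M$. So the first term is at most $C\,d^{1/22}\sqrt{2(5/2)^k/M}$. Since $\|Z_i\|\le2\cdot3^k/M$, the second term is at most $2C\,d^{1/22}\,3^kM^{-5/11}M^{-1/2}$. For $M\ge5^k$ we have $3^kM^{-5/11}\le(5/2)^{k/2}$. Squaring the sum of the two bounds completes the proof. \qed

\end{document}
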